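# Classical Postulates and Program Extraction: A Classification over Heyting Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

A verified static analyzer can be extracted from a constructive proof that its specification has a solution. The specifications of abstract interpretation are classical, however, and postulating excluded middle to reason about them destroys extraction.

This paper determines which weaker propositional postulates are safe over Heyting arithmetic. Each intermediate logic has a *width*: the least $n$ for which it proves that one of any $n+1$ pairwise incompatible propositions is false. Each class of specifications whose solution sets are provably closed under a recursively enumerable set of Horn rules has a *Helly number*. For classes of Helly number at least two, we prove that all provably total specifications have computable solutions if and only if the Helly number is at most the width. Either number may be infinite, and the logic is arbitrary.

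Two thresholds follow for the Kleisli Galois connections of Darais and Van Horn, formalized in arithmetic. Between posets, all provable connections have computable extraction functions exactly when the width is at least two. Between preorders, this holds exactly when the width is infinite.

The general extraction procedure is a proof search. For the width axioms themselves, together with an axiom of bounded depth, we also extract programs directly from proofs in higher-order logic, using backtracking and voting.

## 1. Introduction

Calculational abstract interpretation [6] derives a static analyzer from a specification written with an abstraction function $\alpha$. Monniaux [18] observed that $\alpha$ is generally not definable in a constructive proof assistant without axioms, and large verified analyzers have avoided it [12].

Darais and Van Horn [7, 8] recovered the calculational style by confining non-computational reasoning to a *specification effect*. Their central theorem says that every Kleisli Galois connection comes from a pure function $\eta$, which is read off a constructive proof of a statement $\forall x\,\exists y\,S(x,y)$. They consider postulating excluded middle and reject it, because $\eta$ would then no longer be a program.

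There are continuum many logics between intuitionistic and classical logic. This paper asks which of them may be postulated without losing the program. The answer depends on the specification. A best abstraction is unique, the coefficients of linear ranking functions form a convex set, and other specifications have no structure at all. We show that over Heyting arithmetic one number describes the logic, one number describes the class of specifications, and extraction is decided by comparing them.

The main difficulty is that an arbitrary intermediate logic need not be complete for Kripke frames, and its algebraic models need not have the infinite meets that interpret quantifiers. We overcome this in two steps. First, when finitely many classical models are glued along a Heyting algebra, each formula takes only finitely many truth values, so no infinite meets are needed. Second, an ultraproduct of such models can be given a new root with standard numbers without leaving the logic.

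***Contributions*** We prove:

1. that Heyting arithmetic plus an intermediate logic of width $w$ supports extraction for a recursively enumerable Horn class of Helly number $h\ge2$ if and only if $h\le w$ (theorem 1);
2. that for logics of width at least two, the provable sentences $\exists y\,S(y)$ with $S$ negative depend only on the width (theorem 2);
3. exact conditions on the logic for arithmetical Kleisli Galois connections to be computable (theorem 3); and
4. a direct extraction theorem for higher-order logic with the width axioms and a depth axiom (theorem 4), which covers every logic of width at least two when $h=2$.

The postulates we classify are propositional schemes, and the full classification is for first-order arithmetic. None of our systems has an axiom of choice, so we make no claim about postulates over Agda's proof-relevant types. The proofs have not been mechanized.

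## 2. Postulates and Specifications

Let HA be Heyting arithmetic with symbols for the primitive recursive functions, and let PA be its classical extension. We identify numbers with their numerals.

***Logics*** An *intermediate logic* $L$ is a set of classical propositional tautologies that contains the intuitionistic ones and is closed under substitution and modus ponens. It need not be recursively axiomatizable. The theory $\mathrm{HA}+L$ adds to HA the universal closures of all arithmetical instances of $L$.

For $n\ge1$, the axiom of *top width* $n$ is

$$W_n\;:=\;\bigwedge_{0\le i<j\le n}\neg(p_i\wedge p_j)\;\to\;\bigvee_{0\le i\le n}\neg p_i .$$

Each $W_n$ implies $W_{n+1}$. As a scheme, $W_1$ is equivalent to weak excluded middle, $\neg p\vee\neg\neg p$. The *width* $w(L)$ is the least $n$ with $W_n\in L$, and is $\infty$ if there is none.

Classical logic and Gödel–Dummett logic have width 1. The logic of a finite rooted Kripke frame has width equal to the number of maximal nodes. Every logic with the disjunction property has infinite width, as does the logic axiomatized by $p\vee(p\to q\vee\neg q)$.

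***Specifications*** A *specification* is a formula $S(x,y)$ relating an input $x$ to an answer $y$. A *solution* is a function $f$ such that $S(x,f(x))$ is true for all $x\in\mathbb N$.

A *format* $\mathcal F$ is a recursively enumerable set of rules $a_1,\dots,a_k\triangleright b$ on numbers. A set of numbers is *convex* if it is closed under the rules, and the *hull* of a set is its least convex superset. A specification *has format* $\mathcal F$ if, for each rule,

$$\mathrm{PA}\vdash\forall x.\;S(x,a_1)\wedge\dots\wedge S(x,a_k)\to S(x,b).$$

A finite family of convex sets is *critical* if its intersection is empty while every proper subfamily has a common element. The *Helly number* $h(\mathcal F)$ is the supremum of the sizes of critical families [24]. Replacing several members of a critical family by their intersection leaves it critical. Hence there are critical families of every finite size from 2 up to $h(\mathcal F)$.

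Figure 1 gives examples, with structured answers coded as numbers. The second row covers results that must lie between the best abstraction and a required level of precision. The fourth row is Helly's theorem.

| Intended answers | Rules | Helly number |
|---|---|---|
| at most one | $a,a'\triangleright b$ for $a\ne a'$ and all $b$ | $2$ |
| an interval of a nontrivial computable lattice | $a,a'\triangleright b$ for $a\sqcap a'\sqsubseteq b\sqsubseteq a\sqcup a'$ | $2$ |
| some of $k\ge2$ alternatives | $a\triangleright b$ for $a\equiv b \pmod k$ | $k$ |
| a convex subset of $\mathbb Q^d$ | $a,a'\triangleright b$ for $b$ on the segment $[a,a']$ | $d+1$ |
| any set | none | $\infty$ |

**Figure 1:** Formats and their Helly numbers

We say that $L$ *supports extraction* for $\mathcal F$ if every specification $S$ of format $\mathcal F$ with $\mathrm{HA}+L\vdash\forall x\,\exists y\,S(x,y)$ has a computable solution.

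**Theorem 1** (Classification). *Let $L$ be an intermediate logic and $\mathcal F$ a format with $2\le h(\mathcal F)\le\infty$. Then $L$ supports extraction for $\mathcal F$ if and only if $h(\mathcal F)\le w(L)$.*

Section 3 proves that the inequality is necessary, and section 4 that it is sufficient.

## 3. When Extraction Fails

**Lemma 1** (Diagonalization). *If $w(L)<h(\mathcal F)$, then $L$ does not support extraction for $\mathcal F$.*

*Proof.* The width $w=w(L)$ is finite. Take a critical family $C_0,\dots,C_w$, and choose $a_i\in\bigcap_{j\ne i}C_j$ for each $i$. Let $H_j$ be the hull of $\{a_i\mid i\ne j\}$. Since $H_j\subseteq C_j$, the sets $H_j$ have no common element.

Write $H_j(y)$ for the $\Sigma_1$ formula saying that $y$ has a derivation from $\{a_i\mid i\ne j\}$ by the rules of $\mathcal F$. HA proves $H_j(a_i)$ for $i\ne j$. It also proves that $H_j$ is closed under each given rule, by concatenating derivations.

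Let $R_j(x)$ say that program $x$ halts on input $x$ with an output satisfying $H_j$. Define

$$p_j(x):=\neg R_j(x)\wedge\bigwedge_{i<j}R_i(x),\qquad S(x,y):=\bigwedge_{j\le w}\bigl(p_j(x)\to H_j(y)\bigr).$$

Then $S$ has format $\mathcal F$. The formulas $p_j(x)$ are provably pairwise incompatible, so $W_w$ gives $\bigvee_i\neg p_i(x)$. From $\neg p_i(x)$ we obtain $S(x,a_i)$. Thus $\mathrm{HA}+L\vdash\forall x\,\exists y\,S(x,y)$.

Suppose program $e$ computes a solution $f$. Let $j$ be least with $f(e)\notin H_j$. Then $p_j(e)$ is true, so $S(e,f(e))$ is false, a contradiction. □

## 4. Extraction for an Arbitrary Logic

We show that an existence proof in $\mathrm{HA}+L$ forces any $w(L)$ models of PA to agree on a standard witness. Compactness and the Helly property then produce a single provable witness.

### 4.1 Algebras for a Logic

For a Heyting algebra $G$, let $G^+$ be $G$ with a new top element $\top$ added above its top $1$. This is again a Heyting algebra, and the map $G^+\to G$ that sends $\top$ to $1$ and fixes everything else is a homomorphism.

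We use two standard facts [5]. The subdirectly irreducible Heyting algebras are those of the form $G^+$. A formula belongs to $L$ if and only if it is valid in every subdirectly irreducible algebra that validates $L$.

**Lemma 2** (Disjoint elements). *If $k$ is finite and $2\le k\le w(L)$, there is a Heyting algebra $G$ with $k$ pairwise disjoint nonzero elements such that $G^+$ validates $L$.*

*Proof.* Since $W_{k-1}\notin L$, some $G^+$ validates $L$ and refutes $W_{k-1}$ at elements $p_0,\dots,p_{k-1}$. Let $e$ be the value of the antecedent. The elements $e\wedge p_i$ are pairwise disjoint. They are nonzero, since $e\wedge p_i=0$ would give $e\le\neg p_i$ and validate the instance. As $k\ge2$, none of them is $\top$, so all lie in $G$. □

### 4.2 Gluing without Infinite Meets

An *$L$-valuation* in $G$ is a map $A\mapsto\|A\|$ from arithmetical sentences to $G$ that commutes with $\bot,\wedge,\vee,\to$ and sends every theorem of $\mathrm{HA}+L$ to $1$. Nothing further is required of quantifiers.

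**Lemma 3** (Gluing). *Let $G$ validate $L$ and have pairwise disjoint nonzero elements $u_1,\dots,u_k$. Let $M_1,\dots,M_k$ be models of PA. There is an $L$-valuation in $G$ such that $\|A\|=1$ implies $M_i\models A$ for every $i$.*

*Proof.* Let $P$ be the set of prime filters of $G$, ordered by inclusion. Identify each element of $G$ with the set of prime filters containing it. This embeds $G$ in the Heyting algebra of upward closed subsets of $P$. The $u_i$ become disjoint nonempty subsets.

Form a Kripke model on $P$ by placing $M_i$ at each node of $u_i$ and $\mathbb N$ at all other nodes. Here $\mathbb N$ is regarded as a substructure of each $M_i$. Forcing at a node of $u_i$ is truth in $M_i$.

*The model forces HA.* Only induction needs an argument. Suppose a node forces $A(0)$ and $\forall x.\,A(x)\to A(x+1)$, and consider any node at or above it. If that node lies in $u_i$, it forces $A(d)$ for all its elements $d$ by induction in $M_i$. Otherwise its domain is $\mathbb N$, and ordinary induction applies.

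*Truth values stay in $G$.* Let $\|A\|$ be the set of nodes forcing the sentence $A$. We claim that for every formula $A(\vec x)$, the set

$$\{\,\|A(\vec n)\| \;:\; \vec n\text{ a tuple from }\mathbb N\,\}$$

is a finite subset of $G$. The proof is by induction on $A$. Atomic sentences have value $0$ or $1$, and the connectives preserve the claim. For the quantifiers, omitting the numerical parameters,

$$\|\forall x\,A\|=\bigcap_{m\in\mathbb N}\|A(m)\|\;\cap\bigcap_{i\,:\,M_i\not\models\forall xA}\neg u_i,$$

$$\|\exists x\,A\|=\bigcup_{m\in\mathbb N}\|A(m)\|\;\cup\bigcup_{i\,:\,M_i\models\exists xA}u_i .$$

By the induction hypothesis, the values $\|A(m)\|$ come from one finite subset of $G$, whatever the parameters. Both right-hand sides therefore lie in the bounded sublattice generated by that subset, the $u_i$ and the $\neg u_i$. This sublattice is finite, which proves the claim.

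*The model forces $L$.* At a node of $u_i$, instances of $L$ hold because they are classical tautologies. At any other node the parameters are standard. The substituted sentences then have values in $G$, and $G$ validates $L$.

So $\|\cdot\|$ is an $L$-valuation in $G$. If $\|A\|=1$, then $A$ is forced at a node of each $u_i$, and hence is true in each $M_i$. □

### 4.3 Recovering a Standard Witness

An $L$-valuation can give the value $1$ to an existential sentence without giving it to any numerical instance. The next lemma rules this out for theorems, provided that $L$ remains valid when a new top is added.

We use the Aczel slash [1]. Let $T$ be a consistent, intuitionistically deductively closed set of sentences containing HA. The *slashed* sentences are defined by recursion:

- an atomic sentence is slashed if it is true, and $\bot$ is not slashed;
- $A\wedge B$ is slashed if both parts are, and $A\vee B$ if one part is;
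- $A\to B$ is slashed if it belongs to $T$ and $B$ is slashed whenever $A$ is;
- $\exists x\,A$ is slashed if some $A(m)$ is;
- $\forall x\,A$ is slashed if it belongs to $T$ and every $A(m)$ is slashed.

The standard soundness theorem says that slashed sentences belong to $T$, include the axioms of HA, and are closed under intuitionistic consequence [21, 23].

**Lemma 4** (New root). *Let $\|\cdot\|$ be an $L$-valuation in a nontrivial algebra $G$, and suppose $G^+$ validates $L$. If $\mathrm{HA}+L$ proves the sentence $\exists y\,S(y)$, then $\|S(m)\|=1$ for some $m\in\mathbb N$.*

*Proof.* The set $T=\{A:\|A\|=1\}$ contains the theorems of $\mathrm{HA}+L$, omits $\bot$, and is closed under modus ponens. It is therefore consistent and deductively closed. Take the slash over $T$, and define a map into $G^+$ by

$$\|A\|^+=\begin{cases}\top&\text{if }A\text{ is slashed},\\ \|A\|&\text{otherwise.}\end{cases}$$

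We check that this map commutes with the connectives. An element of $G^+$ is determined by its image in $G$ and by whether it equals $\top$. The image of $\|A\|^+$ is $\|A\|$, so the images agree.

It remains to compare the cases in which the value is $\top$. A meet is $\top$ exactly when both arguments are, and a join exactly when one is. These are the slash clauses for $\wedge$ and $\vee$. Finally, $\|A\|^+\to\|B\|^+$ is $\top$ exactly when $\|A\|^+\le\|B\|^+$. This means that $\|A\|\le\|B\|$ and that $B$ is slashed whenever $A$ is, which is the clause for $\to$.

Since $G^+$ validates $L$, all closed instances of $L$ are slashed. Their universal closures are slashed too, by induction on the number of quantifiers, because they and all their numerical instantiations belong to $T$. By soundness, every theorem of $\mathrm{HA}+L$ is slashed. Hence some $S(m)$ is slashed, and so belongs to $T$. □

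**Lemma 5** (Common witness). *Let $w(L)\ge2$, and suppose $\mathrm{HA}+L$ proves the sentence $\exists y\,S(y)$. Let $M_1,M_2,\dots$ be a list of $w(L)$ models of PA, countably infinite if $w(L)=\infty$. Then there is $m\in\mathbb N$ with $M_i\models S(m)$ for every $i$.*

*Proof.* For each finite $k$ with $2\le k\le w(L)$, take $G_k$ from lemma 2. It validates $L$, being a homomorphic image of $G_k^+$. Lemma 3 gives an $L$-valuation $\|\cdot\|_k$ in $G_k$ for the models $M_1,\dots,M_k$. If $w(L)$ is finite, apply lemma 4 with $k=w(L)$.

Otherwise let $G$ be the ultraproduct of the $G_k$ by a nonprincipal ultrafilter. It is nontrivial, and the valuations $\|\cdot\|_k$ induce an $L$-valuation in $G$.

The algebra $G^+$ is isomorphic to the ultraproduct of the $G_k^+$, because a sequence in $\prod_k G_k^+$ either equals $\top$ almost everywhere or lies in $G_k$ almost everywhere. Hence $G^+$ validates $L$.

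Lemma 4 now gives one number $m$ with $\|S(m)\|_k=1$ for almost all $k$, and so for arbitrarily large $k$. Therefore $S(m)$ holds in every $M_i$. □

### 4.4 Certificates

A *$w$-certificate* for $S(y)$ is a finite nonempty family $\mathcal Q$ of finite sets of numbers such that every nonempty subfamily with at most $w$ members has a common element, and

$$\mathrm{PA}\vdash\bigvee_{Q\in\mathcal Q}\ \bigwedge_{a\in Q}S(a).$$

For example, a classical proof that at least two of $S(0),S(1),S(2)$ hold makes $\{\{0,1\},\{0,2\},\{1,2\}\}$ a 2-certificate.

A formula is *negative* if it contains neither $\vee$ nor $\exists$. Every formula is classically equivalent to a negative one. For negative $A$, HA proves $\neg\neg A\to A$, and HA proves $A$ whenever PA does [23].

**Theorem 2** (Certificates). *Let $w=w(L)\ge2$, and let $S$ have only $y$ free. If $\mathrm{HA}+L\vdash\exists y\,S(y)$, then $S$ has a $w$-certificate. The converse holds when $S$ is negative.*

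*Proof.* Suppose the sentence is provable and $w=\infty$. If PA proved no $S(m)$, we could choose for each $m$ a model refuting $S(m)$, contrary to lemma 5. So some $\{\{m\}\}$ is a certificate.

Suppose next that $w$ is finite. Let $X\subseteq2^{\mathbb N}$ consist of the sets $\{m\in\mathbb N: M\models S(m)\}$ for models $M$ of PA. By the compactness theorem $X$ is closed, so $X^w$ is compact. By lemma 5 the open sets

$$O_m=\{(A_1,\dots,A_w)\in X^w: m\in A_1\cap\dots\cap A_w\}$$

cover $X^w$. Choose $r$ such that $O_0,\dots,O_r$ already cover it, and put

$$\mathcal Q=\{A\cap\{0,\dots,r\}:A\in X\}.$$

Any $w$ members of $\mathcal Q$, with repetition allowed, have a common element. The required disjunction is true in every model of PA, so it is provable.

Conversely, let $S$ be negative with certificate $Q_1,\dots,Q_t$. Put

$$B_j=\bigwedge_{a\in Q_j}S(a),\qquad p_j=B_j\wedge\bigwedge_{i<j}\neg B_i.$$

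HA proves the negative sentence $\neg\bigwedge_j\neg B_j$, and hence proves $\neg\neg\bigvee_jp_j$. The $p_j$ are pairwise incompatible.

Argue by cases in $\mathrm{HA}+L$. While more than $w$ of the $p_j$ remain unrefuted, apply $W_w$ to refute another. In each resulting case at most $w$ remain, and the corresponding sets $Q_j$ share an element $a$. In that case we obtain $\neg\neg S(a)$, and so $S(a)$. □

### 4.5 From Certificates to Programs

*Proof of theorem 1.* Necessity is lemma 1. For sufficiency, suppose $2\le h(\mathcal F)\le w(L)$, and let $S$ be a provably total specification of format $\mathcal F$.

Fix an input $x$, and take a $w(L)$-certificate $\mathcal Q$ for $S(x,y)$. The hulls of the members of $\mathcal Q$ have a common element $b$. Otherwise they would contain a critical subfamily, whose size is at most $h(\mathcal F)\le w(L)$, contradicting the definition of a certificate.

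For each $Q\in\mathcal Q$, the number $b$ is derived from $Q$ by finitely many rules. Therefore PA proves $\bigwedge_{a\in Q}S(x,a)\to S(x,b)$. Together with the certificate, this gives $\mathrm{PA}\vdash S(x,b)$.

On input $x$, search for a number $b$ and a PA-proof of $S(x,b)$, and return $b$. The search terminates, and its result is correct because PA is sound. □

## 5. Consequences for Galois Connections

Let $A$ and $B$ be primitive recursive sets of numbers, preordered by arithmetical formulas. Following Darais and Van Horn [7], a *Kleisli Galois connection* consists of monotone maps $\alpha^m:A\to\wp(B)$ and $\gamma^m:B\to\wp(A)$ into downward closed sets, here given by formulas, such that

$$\forall x.\,\exists y.\;y\in\alpha^m(x)\wedge x\in\gamma^m(y),$$

$$x\in\gamma^m(y)\wedge y'\in\alpha^m(x)\to y'\sqsubseteq y.$$

The connection is *provable* in a theory if the theory proves all these conditions and the order axioms, including antisymmetry in the case of posets. An *extraction function* $\eta$ is a function witnessing the first law.

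**Theorem 3** (Thresholds). *Let $L$ be an intermediate logic.*

1. *Every Kleisli Galois connection between posets that is provable in $\mathrm{HA}+L$ has a computable extraction function if and only if $w(L)\ge2$.*
2. *The same holds for preorders if and only if $w(L)=\infty$.*

*Proof.* (1) By the second law and antisymmetry, the first law has at most one witness for each $x\in A$. Require the answer $0$ for inputs outside $A$. The resulting specification has the first format of figure 1, so theorem 1 applies when $w(L)\ge2$.

Suppose $w(L)=1$. Let $K(x)$ be the halting predicate, let $A=\mathbb N$ be discretely ordered, and let $B=\{0\sqsubset1\}$. Put

$$\alpha^m(x)=\{y: y=0\vee\neg\neg K(x)\},\qquad\gamma^m(y)=\{x:y=1\vee\neg K(x)\}.$$

Weak excluded middle proves the first law, and HA proves the other conditions. The only extraction function is the characteristic function of $K$.

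(2) If $w(L)=\infty$, apply theorem 1 to the format with no rules. Otherwise lemma 1 gives a provably total $S$ with no computable solution. Let $A=\mathbb N$ be discrete, and preorder $B=\mathbb N\times\mathbb N$ by

$$(x,y)\sqsubseteq(x',y')\iff x=x'\wedge\bigl(y=y'\vee(S(x,y)\wedge S(x,y'))\bigr).$$

Put $\alpha^m(x)=\{(x,y):S(x,y)\}$ and $\gamma^m(x,y)=\{x':x'=x\wedge S(x,y)\}$. The first law is the totality of $S$, and the other conditions follow directly in HA. A computable extraction function would compute a solution of $S$. □

The first threshold is exactly where the classical abstraction function appears. Consider the sign domain, with $\gamma(a)$ the set of integers described by $a$. Membership in $\gamma(a)$ is decidable, so for any definable set $V$ the statement $V\subseteq\gamma(a)$ is equivalent to a negation. At width 1 these finitely many statements can be decided, and $\alpha(V)$ is the meet of the $a$ that satisfy them.

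Conversely, the best abstraction of $\{z:z=0\wedge K(x)\}$ is unique and is not computable from $x$. By theorem 1, no logic of width at least two proves that it exists for all $x$.

## 6. Extraction by Voting in Higher-Order Logic

The algorithm of section 4.5 uses the given proof only to know that a search terminates. For the width axioms we can run the proof itself. This works in higher-order logic and uniformly in parameters, as a generic analyzer requires.

### 6.1 The Logic

HOL is intuitionistic simple type theory with base types $\iota$ and $o$. Its terms are simply typed $\lambda$-terms, modulo $\beta$, over the constants $0$, $s$, $\Rightarrow$ and $\forall_\sigma$. Its rules introduce and eliminate $\Rightarrow$ and $\forall$. Equality and the other connectives have their usual impredicative definitions. In particular:

$$\begin{aligned}
A\vee B&:=\forall r.\,(A\Rightarrow r)\Rightarrow(B\Rightarrow r)\Rightarrow r\\
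N\,y&:=\forall P.\,P\,0\Rightarrow(\forall j.\,P\,j\Rightarrow P(s\,j))\Rightarrow P\,y\\
\exists y\in N.\,S&:=\forall r.\,(\forall y.\,N\,y\Rightarrow S\Rightarrow r)\Rightarrow r .
\end{aligned}$$

Fix $n\ge1$. We allow four kinds of hypothesis.

- The width axiom $W_n$, written $\forall\vec p\,r.\;E\Rightarrow(\neg p_0\Rightarrow r)\Rightarrow\dots\Rightarrow(\neg p_n\Rightarrow r)\Rightarrow r$, where $E$ states pairwise incompatibility.
- The depth axiom $\mathit{Depth}:=\forall p.\;p\vee(p\Rightarrow\mathit{LEM})$, where $\mathit{LEM}:=\forall q.\,q\vee\neg q$.
- The statement $\mathit{Tot}(g):=\forall x.\,N\,x\Rightarrow N(g\,x)$ for a free variable $g$, which may code the operations of an abstract domain.
- Negated formulas $\neg\Phi$.

The successor axioms can be given in the last form, as $\neg\exists x.\,0=s\,x$ and $\neg\exists x\,y.\,(s\,x=s\,y\wedge x\ne y)$.

The depth axiom implies $\neg\neg\mathit{LEM}$, since together with $\neg\mathit{LEM}$ it yields $\forall p.\,p\vee\neg p$. Double negation thus serves as a specification effect. Under it one may reason classically and assume any true statement.

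### 6.2 The Machine

*Programs* are untyped $\lambda$-terms extended with the instructions of figure 2, inert counters $\#k$, and saved continuations $\mathsf k_{t,\pi}$. A *stack* $\pi$ is a list of closed programs, with $\varepsilon$ the empty list. A *process* is a pair $t\star\pi$. We write $\overline k$ for the Church numeral $\lambda z\,f.\,f^k z$.

The machine is parameterized by total functions $g:\mathbb N\to\mathbb N$ and $\theta:\mathbb N^{n+1}\to\mathbb N$. It is deterministic, and $c\Downarrow y$ means that the process $c$ evaluates to $y$.

$$\begin{array}{rcl}
t\,u\star\pi&\to&t\star u\cdot\pi\\
\lambda z.t\star u\cdot\pi&\to&t[u/z]\star\pi\\
\mathsf{try}\star t\cdot u\cdot\pi&\to&u\star\mathsf k_{t,\pi}\cdot\pi\\
\mathsf k_{t,\pi}\star v\cdot\pi'&\to&t\star v\cdot\pi\\
\mathsf{inc}\star t\cdot\#k\cdot\pi&\to&t\star\#(k+1)\cdot\pi\\
\mathsf{call}\star\#k\cdot\pi&\to&\overline{g(k)}\star\pi\\[4pt]
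\mathsf{stop}\star\#k\cdot\pi&\Downarrow&k\\
\mathsf{skip}\star\pi&\Downarrow&0\\
\mathsf{vote}\star v\cdot t_0\cdots t_n\cdot\pi&\Downarrow&\theta(y_0,\dots,y_n)\quad\text{if }t_i\star\mathsf{skip}\cdot\pi\Downarrow y_i\text{ for all }i\\
c&\Downarrow&y\quad\text{if }c\to c'\text{ and }c'\Downarrow y
\end{array}$$

**Figure 2:** Krivine's machine with backtracking and voting

From a derivation $\delta$ we obtain a program $t_\delta$ by taking its proof term and erasing the quantifier rules. We then replace its hypotheses as follows:

$$W_n\mapsto\mathsf{vote},\qquad \mathit{Depth}\mapsto\mathsf{try},\qquad \neg\Phi\mapsto\mathsf{skip},\qquad \mathit{Tot}(g)\mapsto\lambda u.\,u\;\mathsf{call}\;\mathsf{inc}\;\#0.$$

Let $\mathsf{out}:=\lambda u\,v.\,u\;\mathsf{stop}\;\mathsf{inc}\;\#0$. A set $C\subseteq\mathbb N$ *absorbs* $\theta$ if $\theta(y_0,\dots,y_n)\in C$ whenever at least $n$ of the arguments lie in $C$.

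**Theorem 4** (Voting). *Let $\delta$ derive $\forall x\in N.\,\exists y\in N.\,S(x,y)$ from hypotheses of the four kinds above. Interpret the free variables in the standard model so that the negated hypotheses are true. Then for every $x\in\mathbb N$ the process $t_\delta\star\overline x\cdot\mathsf{out}\cdot\varepsilon$ evaluates to a number $y$. If $\{z:S(x,z)\}$ absorbs $\theta$, or if $\delta$ does not use $W_n$, then $S(x,y)$ is true.*

### 6.3 Correctness and Termination

*Proof.* Fix $x$. We use one realizability construction in two readings. Each reading fixes a classical structure $M$ and a set $\mathcal P$ of processes.

- For *correctness*, $M$ is the standard model and $\mathcal P=\{c:\text{for all }y,\ c\Downarrow y\text{ implies }S(x,y)\}$.
- For *termination*, $M$ has one element at each type, so that every formula counts as true, and $\mathcal P=\{c:c\Downarrow y\text{ for some }y\}$.

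In both readings, $c\to c'$ and $c'\in\mathcal P$ imply $c\in\mathcal P$.

***Truth values*** A truth value is a set of stacks or, in the correctness reading only, an extra value $\mathsf F$. The *realizers* of a value are given by

$$|\mathsf F|=\emptyset,\qquad |X|=\{t: t\star\pi\in\mathcal P\text{ for all }\pi\in X\}.$$

Let $a\Rightarrow b$ be $\mathsf F$ if $a\ne\mathsf F$ and $b=\mathsf F$. Let it be $\emptyset$ if $a=\mathsf F$, and $\{u\cdot\pi:u\in|a|,\ \pi\in b\}$ otherwise.

***Higher types*** We define sets $D_\sigma$ with maps $d\mapsto d^\circ$ into $M_\sigma$. Take $D_\iota=\mathbb N$ with the evident map. Take $D_o$ to be the truth values, with $a^\circ$ false exactly when $a=\mathsf F$. An element of $D_{\sigma\to\tau}$ is a function $f:D_\sigma\to D_\tau$ paired with an element $f^\circ\in M_{\sigma\to\tau}$ such that $f(d)^\circ=f^\circ(d^\circ)$ for all $d$.

Interpret $\forall_\sigma f$ as $\mathsf F$ if $\forall_\sigma f^\circ$ is false in $M$, and as $\bigcup_d f(d)$ otherwise. In the second case no $f(d)$ is $\mathsf F$. Constants and abstractions are paired with their values in $M$. By induction on terms, this interpretation $[\![\cdot]\!]$ respects substitution and $\beta$, and $(\cdot)^\circ$ carries it to the interpretation in $M$. In particular, a formula that has a realizer is true.

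Every $\mu\in M_\sigma$ has a lift $\hat\mu\in D_\sigma$ with $\hat\mu^\circ=\mu$. This is clear at base types. At function types, pair $\mu$ with $d\mapsto\widehat{\mu(d^\circ)}$. We interpret the free variables by such lifts, using for $g$ its given function in both readings.

***Adequacy*** Substituting realizers for the hypotheses of a derivation yields a realizer of its conclusion. We prove this by induction on the derivation, for all interpretations of its variables. Realized hypotheses are true in $M$, so the conclusion is true and its value is a set of stacks.

For the introduction of $A\Rightarrow B$, such a stack has the form $u\cdot\pi$ with $u$ realizing $A$ and $\pi\in[\![B]\!]$. Then $\lambda z.t\star u\cdot\pi$ steps to $t[u/z]\star\pi$, which is in $\mathcal P$ by induction. For elimination, $t\,u\star\pi$ steps to $t\star u\cdot\pi$, and $u\cdot\pi\in[\![A\Rightarrow B]\!]$. The quantifier rules are sound because a true universal formula denotes the union of its instances. As a special case, $\overline k$ realizes $N\,k$.

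***Negated hypotheses*** In the correctness reading a true $\neg\Phi$ denotes the empty set of stacks, so $\mathsf{skip}$ realizes it. In the termination reading $\mathsf{skip}$ realizes every formula.

***The depth axiom*** A stack in $[\![\mathit{Depth}]\!]$ has the form $t\cdot u\cdot\pi$, where $t$ realizes $p\Rightarrow r$, $u$ realizes $(p\Rightarrow\mathit{LEM})\Rightarrow r$, and $\pi\in r$.

The formula $p\Rightarrow\mathit{LEM}$ is true, and its stacks have the form $v\cdot\pi'$ with $v\in|p|$. On such a stack, $\mathsf k_{t,\pi}$ steps to $t\star v\cdot\pi\in\mathcal P$. So $\mathsf k_{t,\pi}$ realizes this formula, and $u\star\mathsf k_{t,\pi}\cdot\pi\in\mathcal P$. Hence $\mathsf{try}$ realizes $\mathit{Depth}$.

***The width axiom*** A stack in $[\![W_n]\!]$ has the form $v\cdot t_0\cdots t_n\cdot\pi$, where $v$ realizes $E$, each $t_i$ realizes $\neg p_i\Rightarrow r$, and $\pi\in r$.

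In the termination reading every process $t_i\star\mathsf{skip}\cdot\pi$ evaluates, so the vote evaluates. In the correctness reading $E$ is true, so at least $n$ of the $p_i$ are false. For these indices $t_i\star\mathsf{skip}\cdot\pi\in\mathcal P$. If the vote evaluates, at least $n$ arguments of $\theta$ therefore satisfy $S(x,\cdot)$, and by absorption so does the result. This is the only use of absorption.

***Reading numbers*** Suppose $u$ realizes $N\,y$ and $t\star\#y\cdot\pi\in\mathcal P$. We claim that

$$u\star t\cdot\mathsf{inc}\cdot\#0\cdot\pi\in\mathcal P.$$

Instantiate $N\,y$ with $P(j)=\{\#(y-j)\cdot\pi\}$ for $j\le y$ and $P(j)=\emptyset$ for $j>y$, where $P^\circ$ is constantly true. Then $t$ realizes $P\,0$, the instruction $\mathsf{inc}$ realizes $\forall j.\,P\,j\Rightarrow P(s\,j)$, and $\#0\cdot\pi\in P(y)$. This proves the claim. Taking $t=\mathsf{call}$ shows that the program chosen for $\mathit{Tot}(g)$ realizes it.

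***The result*** By adequacy, $t_\delta$ realizes the conclusion of $\delta$. Instantiate its existential quantifier with $r=\{\varepsilon\}$. If $S(x,y)$ has a realizer, then $\mathsf{stop}\star\#y\cdot\varepsilon\in\mathcal P$ in either reading. By the claim, $\mathsf{out}$ realizes $\forall y.\,N\,y\Rightarrow S(x,y)\Rightarrow r$. Therefore $t_\delta\star\overline x\cdot\mathsf{out}\cdot\varepsilon$ belongs to $\mathcal P$ in both readings. □

### 6.4 Choosing the Vote

**Lemma 6** (Voting operations). *If $h(\mathcal F)\le n$, there is a computable $\theta:\mathbb N^{n+1}\to\mathbb N$ absorbed by every convex set.*

*Proof.* Given $y_0,\dots,y_n$, let $H_j$ be the hull of $\{y_i:i\ne j\}$. Any $n$ of these $n+1$ sets share some $y_i$. They therefore contain no critical subfamily, and so have a common element. Enumerate them until one is found, and return it. A convex set containing every argument except possibly $y_j$ contains $H_j$, and hence the result. □

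Often no search is needed. For unique answers, $\theta$ can be the majority of three. For intervals of a lattice, it can be the median $(a\sqcap b)\sqcup(b\sqcap c)\sqcup(a\sqcap c)$.

For Helly number two, one instance of the machine covers every logic allowed by theorem 1.

**Corollary 1** (Three votes suffice). *If $w(L)\ge2$, every formula of $L$ follows in HOL from $\mathit{Depth}$ and $W_2$. Hence theorem 4, with $n=2$, extracts a correct program from any totality proof that uses $L$, provided the solution sets are convex for a format of Helly number two.*

*Proof.* We use Jankov's five-element algebra [11]. Take $G^+$ and disjoint nonzero $u_1,u_2$ from lemma 2. The elements $a=\neg u_1$ and $b=\neg\neg u_1$ are nonzero, disjoint, and each other's negations. So $\{0,a,b,a\vee b,\top\}$ is a subalgebra of $G^+$ isomorphic to $\mathbf 4^+$, where $\mathbf 4$ is the four-element Boolean algebra. Thus $\mathbf 4^+$ validates $L$.

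Now let $J^+$ be any subdirectly irreducible algebra validating $p\vee(p\to q\vee\neg q)$ and $W_2$. Taking $p$ to be the top of $J$ shows that $J$ is Boolean. The axiom $W_2$ excludes three pairwise disjoint nonzero elements, so $J$ has at most four elements. Hence $J^+$ embeds in $\mathbf 4^+$ and validates $L$.

Consequently $L$ is contained in the logic axiomatized by these two formulas. The first of them follows from $\mathit{Depth}$. Lemma 6 supplies $\theta$. □

## 7. Related Work

This work joins the mechanization of abstract interpretation with the metamathematics of intermediate logics.

***Constructive Galois connections*** Darais and Van Horn [7, 8] introduced specification effects and proved that Kleisli Galois connections have pure extraction functions. Ranzato [19] identified their connections with classes of classical Galois connections. Those results compare definitions within a fixed logic, whereas we vary the logic. The link between adjoint relations on preorders and choice, used in theorem 3(2), goes back to Carboni and Street [4].

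***Arithmetic over intermediate logics*** Placing models of PA above nodes with standard domain is Smoryński's method [21], and the slash is due to Aczel [1]. De Jongh, Verbrugge and Visser [9] use such Kripke models to determine the propositional logic of $\mathrm{HA}+L$ for various classes of $L$. The top-width logics are standard [5]. Lemmas 3 to 5 adapt these tools to arbitrary logics, including those of infinite width.

***Extraction from particular principles*** Modified realizability handles independence of premise [22]. Aschieri [2] extracts Herbrand disjunctions from proofs in Dummett's logic. The closest result on witnesses is that of Rathjen and Swan [20]. They prove variants of the numerical existence property, and consistency with unique Church's thesis, for constructive set theory with Richman's principles $\mathrm{LLPO}_n$. These principles are instances of $W_{n-1}$ for existential statements about a sequence. Their base theory is stronger than HA. Theorem 1 instead treats all intermediate logics, with instances of any complexity, and gives a necessary and sufficient condition.

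***Voting and realizability*** Section 6 builds on Krivine's classical realizability [14] and on witness extraction in that setting [17]. Pairing each value with a classical one is the familiar gluing construction [15]. Geoffroy [10] studied voting instructions in Krivine's machine. Related oracles with a bounded number of wrong answers appear as subtoposes of the effective topos in the work of Lee and van Oosten [16] and Kihara [13]. The correspondence between near-unanimity operations and Helly properties, which underlies lemma 6, goes back to Baker and Pixley [3].

***Future directions*** Lemma 3 depends on each formula taking finitely many truth values, which fails once formulas quantify over propositions. We leave open the classification for higher-order logic above Helly number two, as well as for type theories with choice. We also give no running-time bound for the search in section 4.5.

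## 8. Conclusions

Over Heyting arithmetic, the effect of a propositional postulate on extraction is measured by its width. A format of Helly number $h\ge2$ tolerates exactly the logics of width at least $h$.

For abstract interpretation this gives a sharp boundary. At width one, the classical abstraction function of the sign domain is definable and extraction fails. At every greater width, all provable Kleisli Galois connections between posets remain computable, and in higher-order logic their extraction functions can be computed by backtracking and three-way votes.

## References

[1] P. Aczel. Saturated intuitionistic theories. In *Contributions to Mathematical Logic*. North-Holland, 1968.

[2] F. Aschieri. On natural deduction for Herbrand constructive logics I: Curry-Howard correspondence for Dummett's logic LC. arXiv:1609.03190, 2016.

[3] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143, 1975.

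[4] A. Carboni and R. Street. Order ideals in categories. *Pacific Journal of Mathematics* 124, 1986.

[5] A. Chagrov and M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.

[6] P. Cousot. The calculational design of a generic abstract interpreter. In *Calculational System Design*. IOS Press, 1999.

[7] D. Darais and D. Van Horn. Mechanically verified calculational abstract interpretation. arXiv preprint, July 2015.

[8] D. Darais and D. Van Horn. Constructive Galois connections. *Journal of Functional Programming* 29, 2019. arXiv:1807.08711.

[9] D. de Jongh, R. Verbrugge, and A. Visser. Intermediate logics and the de Jongh property. *Archive for Mathematical Logic* 50, 2011.

[10] G. Geoffroy. Classical realizability as a classifier for nondeterminism. In *LICS*, 2018.

[11] V. A. Jankov. The calculus of the weak "law of excluded middle". *Mathematics of the USSR-Izvestiya* 2, 1968.

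[12] J.-H. Jourdan, V. Laporte, S. Blazy, X. Leroy, and D. Pichardie. A formally-verified C static analyzer. In *POPL*, 2015.

[13] T. Kihara. Lawvere-Tierney topologies for computability theorists. arXiv:2106.03061, 2021.

[14] J.-L. Krivine. Realizability in classical logic. *Panoramas et Synthèses* 27, 2009.

[15] J. Lambek and P. J. Scott. *Introduction to Higher Order Categorical Logic*. Cambridge University Press, 1986.

[16] S. Lee and J. van Oosten. Basic subtoposes of the effective topos. *Annals of Pure and Applied Logic* 164, 2013.

[17] A. Miquel. Existential witness extraction in classical realizability and via a negative translation. *Logical Methods in Computer Science* 7, 2011.

[18] D. Monniaux. *Réalisation mécanisée d'interpréteurs abstraits*. DEA report, Université Paris VII, 1998.

[19] F. Ranzato. A constructive framework for Galois connections. arXiv:1704.08909, 2017.

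[20] M. Rathjen and A. W. Swan. Lifschitz realizability as a topological construction. arXiv:1806.10047, 2018.

[21] C. Smoryński. Applications of Kripke models. Chapter V of [22].

[22] A. S. Troelstra, editor. *Metamathematical Investigation of Intuitionistic Arithmetic and Analysis*. Lecture Notes in Mathematics 344. Springer, 1973.

[23] A. S. Troelstra and D. van Dalen. *Constructivism in Mathematics*, volume I. North-Holland, 1988.

[24] M. L. J. van de Vel. *Theory of Convex Structures*. North-Holland, 1993.
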